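# Riemannian Implicit Differentiation via a Rival Point for Gaussian-Perturbed Nonconvex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convergence analyses of Riemannian implicit differentiation usually require a strongly convex inner loss, which cannot exist on a compact manifold. We consider smooth, arbitrarily nonconvex inner losses that carry a Gaussian linear term, on any compact submanifold of a sphere. The global minimizer can then jump, and no formula that is local at the minimizer gives unbiased outer gradients in general. Under bounds on the outer loss and on the dependence of the inner loss on the outer parameters, we prove an exact expression for the gradient of the expected outer objective. It is the usual implicit gradient plus one secant term, evaluated at a single rival point. Given an exact global solver for the inner problem, logarithmically many calls yield a gradient estimate. The resulting algorithm reaches an $\epsilon$-stationary point of the expected objective with $\tilde O(\epsilon^{-3})$ samples and expected solver calls. The bound is polynomial in the embedding dimension and the inverse noise level, and independent of the number of outer parameters. Its exponent in $\epsilon$ matches the sample lower bound for single-level stochastic optimization.**

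***Index Terms*—Implicit differentiation, multiple solutions, nonconvex inner problem, Riemannian bilevel optimization, variance reduction.**

## I. Introduction

Riemannian bilevel optimization tunes outer parameters through the solution of an inner problem posed on a manifold. We study it in the form

$$
\begin{aligned}
&\min_{\theta\in\mathbb R^m}\ \Phi(\theta):=\mathcal F_0(\theta)+\mathbb E\,\mathcal F(X^*,\theta;\xi)\\
&\ \text{s.t.}\quad X^*=\arg\min_{x\in\mathcal M}\ \mathcal L(x,\theta;\xi)-\sigma\langle Z,x\rangle .
\end{aligned}\tag{1}
$$

Here $\mathcal M$ is a compact submanifold of the unit sphere of $\mathbb R^N$, $\xi$ is a random task, $Z\sim\mathcal N(0,I_N)$ is independent of $\xi$, and $\sigma>0$. The inner loss is $\mathcal L$, the outer loss is $\mathcal F$, and $\mathcal F_0$ collects the terms that do not involve $x$. The Gaussian term may be noise in the data or a deliberate perturbation.

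Fan et al. [1] obtained a unified expression for outer gradients by differentiating a fixed-point equation, with the aim of covering every manifold. Their analysis assumes a strongly convex inner loss and a contractive update, and they leave inner problems with multiple solutions open. On compact manifolds, including the Stiefel and Grassmann manifolds, these assumptions cannot hold globally. The loss attains a maximum, so it is not strongly convex. The update is homotopic to the identity and hence surjective, so it is not a contraction.

Removing the assumptions raises two difficulties.

1) The global minimizer can jump between wells as $\theta$ varies. At a fixed $\theta$, ties have probability zero, yet they contribute to $\nabla\Phi$ at first order.
2) Optimal stochastic methods rely on gradient samples that vary continuously with $\theta$. Samples evaluated at a jumping minimizer do not.

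In this article, we resolve both difficulties for (1). Subtract from the inner objective a growing multiple of the squared distance to $X^*$, until $X^*$ is about to lose its optimality. If another point ties with it at that moment, we call that point the *rival*. We show that this one point accounts, in expectation, for all jumps, however many wells the loss has.

Our contributions are threefold. All of them use the smoothness assumptions of Section V-A.

1) We prove an exact expression for $\nabla\Phi$ that adds a rival term to the implicit gradient (Theorem 1). No rule that is local at $X^*$ can replace it (Proposition 1).
2) Given an exact global inner solver, we estimate outer gradients and their increments with controlled variance and error, using logarithmically many solver calls (Theorem 2).
3) With the same solver, we reach an $\epsilon$-stationary point of $\Phi$ with $\tilde O(\epsilon^{-3})$ samples (Theorem 3). This is the sample rate known for strongly convex inner problems, and it holds here with no condition on the inner landscape.

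## II. Related Work

### A. Riemannian Bilevel Optimization

Han et al. [2] and Li and Ma [3] established convergence rates for geodesically strongly convex inner problems. Fan et al. [1] treated several learning tasks through one fixed-point equation. These methods differentiate a single smooth branch of solutions. We also account for transitions between branches.

### B. Bilevel Optimization

For strongly convex inner problems, variance reduction attains $\tilde O(\epsilon^{-3})$ samples [4], [5], matching the single-level lower bound [6]. Extensions to nonconvex inner problems assume a Polyak–Łojasiewicz condition [7], [8] or a parametric Morse condition [9].

General nonconvex losses have been handled through modified objectives. Zhang et al. [10] use a locally regularized gradient at second-order stationary points. Jiang et al. [11] smooth in the outer variable and sample function values, a type of estimator whose variance grows with $m$. Both works need only local solvers, so their costs are not directly comparable with ours. To our knowledge, neither an exact rival formula nor an $\tilde O(\epsilon^{-3})$ rate independent of $m$ was known for (1).

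### C. Perturbed Optimization

Berthet et al. [12] differentiate perturbed optimizers with respect to the linear cost to which the noise is added. In (1), $\theta$ may change the loss nonlinearly. Suggala and Netrapalli [13] prove that perturbed nonconvex minimizers are stable in the mean. Boundary corrections to pathwise derivatives are known in simulation [14] and statistics [15].

Our starting point comes from the theory of Gaussian fields. Proposition 2 below is a version of the Kac–Rice formula for the global maximizer [16], [17], and the rival corresponds to the "second maximum" of Azaïs et al. [18]. Those works use the formula for tail estimates and exact tests. We differentiate it with respect to the loss and exploit its log-concavity in the loss, a property that Sei [19] used for convex potentials.

## III. Background

### A. Riemannian Manifolds

Throughout, $\mathcal M$ is a smooth compact submanifold of the unit sphere, without boundary, of dimension $n\ge1$, with the induced metric. The Stiefel and Grassmann manifolds are covered by the embeddings $X\mapsto X/\sqrt p$ and $X\mapsto XX^\top/\sqrt p$, where $p$ is the number of columns. Every closed Riemannian manifold is covered after rescaling: apply Nash's theorem and place the image in a flat torus inside a sphere.

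We write $|\cdot|$ for the Euclidean norm, and grad and Hess for Riemannian derivatives in $x$. For $h\in C^2(\mathcal M)$ and $y\ne x$, set

$$
\begin{aligned}
Dh(x,y)&=\frac{h(y)-h(x)-\langle \operatorname{grad}h(x),y-x\rangle}{|y-x|^2/2},\\
[h]&=\max\{\sup|\operatorname{grad}h|,\ \sup|Dh|\}.
\end{aligned}\tag{2}
$$

As $y\to x$ along a unit direction $v$, $Dh(x,y)$ tends to $\operatorname{Hess}h(x)(v,v)$, uniformly in $(x,v)$. Hence $[h]$ is a finite seminorm, and

$$
\|\operatorname{Hess}h\|\le[h],\qquad |h(y)-h(x)|\le2[h]\,|y-x|\le4[h].\tag{3}
$$

### B. Riemannian Bilevel Optimization

Problem (1) arises in two ways.

*1) Noisy Data:* Suppose that a regularizer $\mathcal R$ is learned from pairs $(\bar x,y)$ with $y=\bar x+\sigma Z$, and that the inner objective is $\frac12|x-y|^2+\mathcal R(x,\theta)$. Since $|x|=1$, this is (1) with $\mathcal L=\mathcal R-\langle\bar x,x\rangle$. Here $\Phi$ is the true population risk.

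*2) Deliberate Perturbation:* The Gaussian term can be added to any inner loss. Comparing $X^*$ with an unperturbed minimizer gives $\mathbb E[\mathcal L(X^*)-\min\mathcal L]\le\sigma\sqrt N$, so $\sigma$ sets the inner tolerance.

A *solver call* takes $(\theta,\xi,c)$ with $c\in\mathbb R^N$ and returns a global minimizer of $\mathcal L(\cdot,\theta;\xi)-\langle c,\cdot\rangle$. Ties may be broken arbitrarily. We usually omit $\xi$ from the notation.

## IV. Method

We first explain why differentiating the fixed-point equation is insufficient. We then introduce the rival and turn it into an algorithm. All proofs are in the Appendix.

### A. Implicit Differentiation via a Fixed-Point Equation

Let $H$ be the Hessian of the inner objective of (1) at $X^*$, and let $\mathcal C=\partial_\theta\operatorname{grad}\mathcal L(X^*,\theta)$. For Riemannian gradient updates, the expression in [1, eq. (27)] reduces on the tangent space to

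$$
\nabla_\theta\mathcal F(X^*)-\mathcal C^\top H^{-1}\operatorname{grad}\mathcal F(X^*).\tag{4}
$$

Call a rule *local* if its output depends only on $Z$, $X^*$, $\theta$, and the germs of $\mathcal L$ and $\mathcal F$ at $(X^*,\theta)$. This includes (4) and its damped or truncated variants.

*Proposition 1:* For every $\mathcal M$ and $\sigma>0$, no local rule is an unbiased estimator of $\nabla\Phi$ for all problems satisfying Assumption 1. This holds even with $m=1$, a single task, and $\mathcal F_0=0$.

### B. Implicit Differentiation via a Rival Point

Let $U\in C^2(\mathcal M)$. The case of interest is $U=U_\theta:=\mathcal L(\cdot,\theta)/\sigma$. If $x$ minimizes $U-\langle Z,\cdot\rangle$, stationarity gives the orthogonal decomposition

$$
Z=z_U(b,r):=\operatorname{grad}U(x)+\nu+rx .\tag{5}
$$

Here $r\in\mathbb R$, and $b=(x,\nu)$ lies in

$$
\mathcal B=\{(x,\nu):x\in\mathcal M,\ \nu\perp T_x\mathcal M,\ \nu\perp x\}.
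$$

The space $\mathcal B$ does not depend on $U$. For any $b\in\mathcal B$, write $U^\nu=U-\langle\nu,\cdot\rangle$ and define

$$
A_U=\operatorname{Hess}U^\nu(x),\qquad q_U(y)=-DU^\nu(x,y),\qquad \rho_U=\sup_{y\ne x}q_U(y).\tag{6}
$$

On the sphere, $-\langle x,y-x\rangle=|y-x|^2/2$. Therefore, for $z=z_U(b,r)$,

$$
\big(U(y)-\langle z,y\rangle\big)-\big(U(x)-\langle z,x\rangle\big)=\tfrac12|y-x|^2\big(r-q_U(y)\big).\tag{7}
$$

Thus $x$ is a global minimizer exactly when $r\ge\rho_U$. The Hessian at $x$ is $A_U+rI$, and $\rho_U\ge\limsup_{y\to x}q_U(y)=-\lambda_{\min}(A_U)$.

Call a pair $(A,\rho)$ *admissible* if $A+\rho I\succeq0$, and put

$$
\Omega(A,\rho)=\int_\rho^\infty\det(A+rI)\,e^{-r^2/2}\,dr .\tag{8}
$$

*Proposition 2:* Almost surely, the minimizer is unique and $r>\rho_U$. The pair $b$ has the positive density

$$
p_U(b)=(2\pi)^{-N/2}\,e^{-(|\operatorname{grad}U(x)|^2+|\nu|^2)/2}\;\Omega(A_U,\rho_U)\tag{9}
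$$

with respect to $dx\,d\nu$. Given $b$, the density of $r$ on $(\rho_U,\infty)$ is proportional to the integrand in (8).

Using this conditional law, define

$$
K=\mathbb E[(A_U+rI)^{-1}\mid b],\quad \bar r=\mathbb E[r\mid b],\quad w=\frac{\det(A_U+\rho_UI)\,e^{-\rho_U^2/2}}{\Omega(A_U,\rho_U)} .\tag{10}
$$

Integration by parts in (8) gives

$$
\operatorname{tr}K+w=\bar r .\tag{11}
$$

Since $|r|\le|Z|$, this identity bounds the averaged inverse Hessian and the weight $w$ together. It takes the place of strong convexity.

If $w>0$, then $\rho_U>-\lambda_{\min}(A_U)$, so the supremum in (6) is attained. Any maximizer $Y$ is a *rival*. Terms multiplied by $w$ are read as zero when $w=0$. Our expression for the outer gradient is

$$
\boxed{\begin{aligned}
\nabla\Phi=\nabla\mathcal F_0+\mathbb E\Big[&\nabla_\theta\mathcal F(X^*)-\mathcal C^\top H^{-1}\operatorname{grad}\mathcal F(X^*)\\
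&-\frac w\sigma\,\frac{\big(\mathcal F(Y)-\mathcal F(X^*)\big)\big(\nabla_\theta\mathcal L(Y)-\nabla_\theta\mathcal L(X^*)\big)}{|Y-X^*|^2}\Big].
\end{aligned}}\tag{12}
$$

For computation we use an equivalent form. Let

$$
s_U(h)=-\langle\operatorname{grad}U(x),\operatorname{grad}h(x)\rangle+\operatorname{tr}\big(K\operatorname{Hess}h(x)\big)+w\,Dh(x,Y).\tag{13}
$$

Then

$$
\begin{aligned}
\nabla\Phi(\theta)&=\nabla\mathcal F_0(\theta)+\mathbb E\,Q(\theta,b),\\
Q(\theta,b)&:=\nabla_\theta\mathcal F(x,\theta)+s_{U_\theta}\big(\mathcal F(\cdot,\theta)\big)\,\nabla_\theta U_\theta(x).
\end{aligned}\tag{14}
$$

### C. Implementation

One *sample* draws $(\xi,Z)$, calls the solver at $\theta$, and reads off $b$ from (5). Let $G_0(\theta;\xi)$ be a stochastic gradient of $\mathcal F_0$. We estimate the gradient and its increment by

$$
\begin{aligned}
G(\theta)&=G_0(\theta;\xi)+Q(\theta,b),\\
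R(\theta,\theta')&=G_0(\theta';\xi)+\frac{p_{U_{\theta'}}(b)}{p_{U_\theta}(b)}\,Q(\theta',b)-G(\theta).
\end{aligned}\tag{15}
$$

The increment keeps $b$ fixed and changes its weight, so the sampled minimizer never jumps. We use it only when $[U_{\theta'}-U_\theta]\le1$.

For $V\in\{U_\theta,U_{\theta'}\}$, we approximate $\rho_V$ and the rival by bisection with tolerance $\delta$.

1) Start from the interval $[-1/\delta,\ |Z|+1]$. Its upper end is at least $\rho_V$.
2) At the midpoint $r$, minimize $V-\langle z_V(b,r),\cdot\rangle$. If $x$ attains the minimum, move the upper end to $r$. Otherwise, move the lower end to $r$ and record the solver's output as $\hat y$.
3) Repeat step 2 until the length is at most $\delta$. Let $\hat\rho$ be the upper end.

Substitute $(\hat\rho,\hat y)$ for $(\rho_V,Y)$ in (8)–(10) and (13), dropping the last term of (13) if no point was recorded. Denote the results by $\hat p_V$ and $\hat s_V$, and the corresponding versions of (14) and (15) by $\hat Q,\hat G,\hat R$.

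Algorithm 1 combines normalized recursive gradient steps [20] with a binary-tree schedule of the kind used in [21].

**Algorithm 1** Implicit Differentiation via a Rival Point

**Input:** $\theta_0$, step size $\alpha$, depth $\Lambda$, batch size $B$, tolerance $\delta$, iteration number $\Upsilon$.

For $\tau=0,\dots,\Upsilon-1$:

1. If $2^\Lambda$ divides $\tau$, let $v_\tau$ be the mean of $B$ fresh samples of $\hat G(\theta_\tau)$.
2. Otherwise, let $2^j$ be the largest power of two dividing $\tau$. Let $v_\tau$ be $v_{\tau-2^j}$ plus the mean of $2^{j-\Lambda}B$ fresh samples of $\hat R(\theta_{\tau-2^j},\theta_\tau)$.
3. Set $\theta_{\tau+1}=\theta_\tau-\alpha v_\tau/|v_\tau|$, with no move if $v_\tau=0$.

**Return** a uniformly random iterate among $\theta_0,\dots,\theta_{\Upsilon-1}$.

### D. Complexity

A sample costs $O(\log(N/\delta))$ solver calls in expectation, and the solver sees only linear perturbations of the inner loss. The remaining work is a constant number of gradients in $\theta$, Hessians in $x$, and eigendecompositions of size $n$, together with one-dimensional Gaussian integrals of polynomials. We treat this arithmetic as exact. The algorithm stores $O(\Lambda)$ outer vectors and no inner trajectory.

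## V. Theoretical Analysis

### A. Assumptions

Fix $x_0\in\mathcal M$ and $\ell>0$. Let $\partial_d$ denote the derivative in $\theta$ along $d\in\mathbb R^m$.

*Assumption 1:* The functions $\mathcal L$ and $\mathcal F$ are measurable in $\xi$, are $C^4$ in $(x,\theta)$, and vanish at $x=x_0$. For all $\xi$, $\theta$, and unit vectors $d,d'$,

$$
[\partial_d\mathcal L],\ [\partial_d\partial_{d'}\mathcal L]\le\ell,\qquad [\mathcal F],\ [\partial_d\mathcal F],\ [\partial_d\partial_{d'}\mathcal F]\le1 .
$$

*Assumption 2:* The function $\mathcal F_0$ is differentiable, $\mathbb E\,G_0=\nabla\mathcal F_0$, and

$$
\mathbb E|G_0-\nabla\mathcal F_0|^2\le1,\qquad \mathbb E|G_0(\theta;\xi)-G_0(\theta';\xi)|^2\le|\theta-\theta'|^2 .
$$

*Discussion:* Vanishing at $x_0$ is a normalization. Subtracting $\mathcal L(x_0,\theta)$ does not change $X^*$, and the mean of $\mathcal F(x_0,\theta)$ belongs in $\mathcal F_0$. Other bounds on the outer objective reduce to $1$ by scaling. Only the dependence of $\mathcal L$ on $\theta$ is bounded. Its curvature in $x$, its barriers, and its number of local minima are unrestricted.

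We write

$$
\kappa=\max\{1,\ \ell\sqrt N/\sigma\},
$$

and $C$ denotes absolute constants that may change between occurrences.

### B. Exactness Analysis

*Theorem 1:* Under Assumptions 1 and 2, $\Phi$ is differentiable and $\nabla\Phi$ is $C\kappa^2$-Lipschitz. Expressions (12) and (14) hold at every $\theta$, for any choice of rival. Expression (12) remains valid with $K/\sigma$ in place of $H^{-1}$, and its integrand then has second moment at most $64\kappa^2$.

### C. Approximation Error Analysis

*Theorem 2:* Suppose that Assumptions 1 and 2 hold and that $\kappa|\theta'-\theta|\le a$ for some $a\in(0,1]$. Then $\mathbb EG=\nabla\Phi(\theta)$, $\mathbb ER=\nabla\Phi(\theta')-\nabla\Phi(\theta)$, and

$$
\mathbb E|G-\nabla\Phi(\theta)|^2\le C\kappa^2,\qquad \mathbb E|R|^2\le C\kappa^2a\log(e/a).\tag{16}
$$

With an exact global solver and $\delta=\eta^2/\sqrt N$, where $0<\eta\le1/2$,

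$$
\mathbb E|\hat G-G|+\mathbb E|\hat R-R|\le C\kappa\eta .\tag{17}
$$

The bound on $R$ is of order $a$ up to a logarithm, whereas mean-square smoothness would give $a^2$. The tree schedule makes this weaker bound sufficient.

### D. Convergence Analysis

*Theorem 3:* Suppose that Assumptions 1 and 2 hold, that an exact global solver is available, and that $\Phi(\theta_0)-\inf\Phi\le\Delta$ with $\Delta>0$. For $0<\epsilon\le\kappa$ and a sufficiently large absolute constant $C_0\ge2$, choose

$$
\Lambda=\Big\lceil\log_2\frac{C_0\kappa}{\epsilon}\Big\rceil,\quad \alpha=\frac{2^{-\Lambda}}{\kappa},\quad B=\Lambda^34^\Lambda,\quad \delta=\frac{4^{-\Lambda}}{\Lambda^2\sqrt N},\quad \Upsilon=\Big\lceil\frac{2\Delta}{\alpha\epsilon}\Big\rceil .
$$

Then the output $\hat\theta$ of Algorithm 1 satisfies $\mathbb E|\nabla\Phi(\hat\theta)|\le\epsilon$. The number of samples is at most

$$
C\Lambda^4\Big(\frac{\Delta\kappa^3}{\epsilon^3}+\frac{\kappa^2}{\epsilon^2}\Big),\tag{18}
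$$

and each sample uses $O(\Lambda+\log N)$ solver calls in expectation.

### E. Discussions

The exponent of $\epsilon$ in (18) is optimal. Arjevani et al. [6] consider randomized algorithms that query $G_0$ at a fixed number of points per sample. They prove that, under Assumption 2, such algorithms need at least a constant times $\Delta\epsilon^{-3}$ samples in the worst case, when $\epsilon/\sqrt\Delta$ is small and $m$ is large. Their problem is the case $\mathcal L=\mathcal F=0$ of (1), and Algorithm 1 uses at most two points per sample. We do not claim optimality in $\kappa$, or for the number of solver calls alone.

The theorems concern $\Phi$ at the given noise level. When the noise is added deliberately, they do not assert stationarity of the unperturbed objective, which may be discontinuous. They address tasks in which $\theta$ enters the losses. Parameters that change only the inner optimizer or its initialization do not affect a global minimizer.

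## VI. Conclusion

For smooth Gaussian-perturbed inner problems on compact submanifolds of a sphere, implicit differentiation misses exactly one term, and a single rival point supplies it. With a global inner solver, this yields the same sample rate in $\epsilon$ as for strongly convex inner problems.

The main limitation is the solver. Global minimization can be hard, and we have not analyzed inexact or local solvers. Extending the result to them is the natural next problem.

## Appendix

### A. Proof of Proposition 2

The map $(b,r)\mapsto z_U(b,r)$ is $C^1$ on the normal bundle $\mathcal B\times\mathbb R$. Along the fibers, its differential is the identity on the normal space. Along horizontal directions, its tangential part is $A_U+rI$, by the Weingarten formula. The differential is therefore block triangular, with Jacobian $|\det(A_U+rI)|$.

For every $z\in\mathbb R^N$, the function $U-\langle z,\cdot\rangle$ has a minimizer. By (7), $z$ is thus the image of a point with $r\ge\rho_U(b)$. The function $\rho_U$ is lower semicontinuous, hence measurable. Its graph is a null set, and so is the image of the graph.

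On $\{r>\rho_U\}$, (7) shows that $x$ is the unique minimizer, so the map is injective there. By the area formula, $(b,r)$ has density

$$
(2\pi)^{-N/2}e^{-|z_U(b,r)|^2/2}\det(A_U+rI)\,\mathbf 1\{r>\rho_U\}.
$$

The three terms in (5) are orthogonal, which gives both density statements. ∎

### B. Auxiliary Lemmas

We use Prékopa's theorem [22]: a marginal of a log-concave function is log-concave. For an admissible pair, $\mathbb E_{A,\rho}$ denotes the average over $r$ with the normalized integrand of (8), and $\bar r=\mathbb E_{A,\rho}\,r$. By (11), $\bar r\ge0$.

*Lemma 1:* On admissible pairs, $\log\Omega$ is concave and is nonincreasing in $\rho$. Let $(A,\rho)$ and $(A',\rho')$ be admissible.

(i) If $\|A'-A\|\le t$ and $|\rho'-\rho|\le t$, then

$$
-t\bar r-t^2/2\le\log\frac{\Omega(A',\rho')}{\Omega(A,\rho)}\le t\bar r .
$$

(ii) If $A'=A$, $0<\delta\le1/2$, and $\rho'\le\max\{\rho,-1/\delta\}+\delta$, then the same logarithm is at least $-\delta(\bar r+1)$.

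*Proof:* The function $\det(A+rI)e^{-r^2/2}$ is log-concave on the convex set $\{(A,\rho,r):A+\rho I\succeq0,\ r>\rho\}$. Prékopa's theorem gives concavity. Monotonicity is immediate.

For (i), monotonicity of the determinant gives

$$
\Omega(A-tI,\rho+t)\le\Omega(A',\rho')\le\Omega(A+tI,\rho-t).
$$

A shift of the integration variable gives

$$
\frac{\Omega(A+uI,\rho-u)}{\Omega(A,\rho)}=\mathbb E_{A,\rho}\,e^{ur-u^2/2}.
$$

The logarithm of this ratio is concave in $u$, with slope $\bar r$ at zero. This proves the upper bound. Jensen's inequality at $u=-t$ proves the lower bound.

For (ii), the case $\rho\ge-1/\delta$ follows from (i) and monotonicity. Otherwise, the ratio is at least the probability of $r>\delta-1/\delta$ under $\mathbb E_{A,\rho}$. The weight $\det(A+rI)\mathbf 1\{r>\rho\}$ is nondecreasing in $r$, so this law stochastically dominates the standard normal law. Since $1/\delta-\delta\ge3/(4\delta)$, Chebyshev's inequality and the symmetry of the normal law bound the probability below by $1-\delta^2\ge e^{-\delta}$. ∎

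Now fix $U$. Write $\mathbb E_U$ and $\|\cdot\|_k$ for the expectation and the $L^k$ norm under $p_U$. All densities (9) are positive, so they have the same null sets. Define

$$
W_h=p_{U+h}/p_U,\qquad\psi_U(h)=\log W_h,\qquad S_U=|\operatorname{grad}U(x)|+\bar r+2 .
$$

The matrix $A_{U+h}$ is affine in $h$, the threshold $\rho_{U+h}$ is convex in $h$, and each differs from its value at $h=0$ by at most $[h]$. By (9) and Lemma 1, $\psi_U$ is **concave in $h$** for every $b$, and

$$
|\psi_U(h)|\le[h]\,S_U\qquad\text{whenever }[h]\le2.\tag{19}
$$

By (5), $S_U\le2+\sqrt2\,\mathbb E[\,|Z|\mid b\,]$. Conditional Jensen and Gaussian moment bounds give

$$
\|S_U\|_k\le C\sqrt{Nk}\quad(k\ge1),\qquad \mathbb E_U\,e^{\lambda S_U/\sqrt N}\le C_\lambda,\tag{20}
$$

where $C_\lambda$ depends only on $\lambda$. For $[h]\le t\le2/\sqrt N$, the inequality $|W_h-1|\le tS_Ue^{tS_U}$ then yields

$$
\|W_h-1\|_4\le C\sqrt N\,t .\tag{21}
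$$

Exchanging $U$ and $U+h$ in (21) and applying Cauchy–Schwarz gives $\mathbb E_U\Xi\le C(\mathbb E_{U+h}\Xi^2)^{1/2}$ for every function $\Xi\ge0$ of $b$. Consequently, for these $h$, (20) also holds for $S_{U+h}$ under $p_U$.

*Lemma 2:* For each $h$, the right derivative of $u\mapsto\psi_U(uh)$ at zero equals $s_U(h)$ almost surely, for every choice of rival. Moreover, $|s_U(h)|\le[h]S_U$ and $\mathbb E_Us_U(h)=0$. If $[h]\le t\le2/\sqrt N$, then $\omega_U(h):=s_U(h)-\psi_U(h)$ satisfies

$$
\omega_U(h)\ge0\ \text{a.s.},\qquad \mathbb E_U\,\omega_U(h)\le CNt^2,\qquad\mathbb E_U|W_h-1-s_U(h)|\le CNt^2.\tag{22}
$$

*Proof:* The bound on $|s_U(h)|$ follows from (11) and (13). The right derivative $\dot\psi(h)$ exists by concavity. Since $\mathbb E_UW_{uh}=1$, dominated convergence with (19) and (20) gives $\mathbb E_U\dot\psi(h)=0$.

Formula (8) defines a smooth function of all pairs $(A,\rho)$. At an admissible pair, the derivatives of its logarithm in $A$ and $\rho$ are $K$ and $-w$. The threshold

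$$
\rho_{U+uh}=\sup_{y\ne x}\big(q_U(y)-u\,Dh(x,y)\big)
$$

is Lipschitz in $u$, so it contributes nothing when $w=0$. When $w>0$ and $u$ is small, the supremum can be restricted to a fixed compact set that avoids $x$. By Danskin's theorem, its right derivative is then $-\min_YDh(x,Y)$, where $Y$ ranges over the rivals.

Hence $\dot\psi(h)$ is (13) with this minimum in its last term, and

$$
\dot\psi(h)+\dot\psi(-h)=w\big(\min_YDh(x,Y)-\max_YDh(x,Y)\big)\le0 .
$$

The left side has mean zero, so it vanishes almost surely. Thus all rivals give the same value, and $\dot\psi(h)=s_U(h)$.

Concavity gives $\omega_U(h)\ge0$. Furthermore,

$$
0\le W_h-1-\psi_U(h)\le\tfrac12t^2S_U^2e^{tS_U}.
$$

Both $W_h-1-\psi_U(h)$ and $\omega_U(h)$ have mean $-\mathbb E_U\psi_U(h)$, which is therefore at most $CNt^2$. Their difference is $W_h-1-s_U(h)$. ∎

The next lemma controls the rival term without tracking the rival itself.

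*Lemma 3:* If $[f]\le1$ and $[h]\le a/\sqrt N$ with $0<a\le1$, then

$$
\mathbb E_U|s_{U+h}(f)-s_U(f)|^2\le CNa\log(e/a).
$$

*Proof:* Put $t=a/\sqrt N$. By concavity, almost surely,

$$
\frac{\psi_U(h+tf)-\psi_U(h)}t\le s_{U+h}(f)\le\frac{\psi_U(h)-\psi_U(h-tf)}t .
$$

Substitute $\psi_U=s_U-\omega_U$. Since $s_U$ is linear and $\omega_U\ge0$,

$$
|s_{U+h}(f)-s_U(f)|\le\frac{\omega_U(h+tf)+\omega_U(h-tf)}t .
$$

Let $\Xi=|s_{U+h}(f)-s_U(f)|/\sqrt N$. By (22), $\mathbb E_U\Xi\le Ca$. Also $\Xi\le(S_U+S_{U+h})/\sqrt N$, so $\|\Xi\|_k\le C\sqrt k$. Hölder's inequality gives

$$
\mathbb E_U\Xi^2\le(\mathbb E_U\Xi)^{1-1/k}\,(\mathbb E_U\Xi^{k+1})^{1/k}\le Ck\,a^{1-1/k}.
$$

Take $k=\log(e/a)\ge1$, for which $a^{-1/k}\le e$. ∎

### C. Proof of Theorem 1

*Step 1: Symmetry.* For $f,g\in C^2(\mathcal M)$, consider

$$
(u,v)\mapsto\mathbb E\min_x\big(U(x)+uf(x)+vg(x)-\langle Z,x\rangle\big).
$$

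By almost sure uniqueness, Danskin's theorem, and dominated convergence, its partial derivatives are $\mathbb E_{U+uf+vg}f(x)$ and $\mathbb E_{U+uf+vg}g(x)$. By (22), both are differentiable at the origin as functions of $(u,v)$. The mixed partial derivatives there are therefore equal:

$$
\mathbb E_U[f(x)s_U(g)]=\mathbb E_U[g(x)s_U(f)].\tag{23}
$$

This exchange of derivatives is familiar from direct loss minimization [23].

*Step 2: Product rule.* Expanding (13) gives

$$
s_U(fg)-f(x)s_U(g)-g(x)s_U(f)=2\langle\operatorname{grad}f,K\operatorname{grad}g\rangle+2w\frac{(f(Y)-f(x))(g(Y)-g(x))}{|Y-x|^2}.
$$

Take expectations, and use $\mathbb E_Us_U(fg)=0$ and (23):

$$
\mathbb E_U[g(x)s_U(f)]=-\mathbb E_U\Big[\langle\operatorname{grad}f,K\operatorname{grad}g\rangle+w\frac{(f(Y)-f(x))(g(Y)-g(x))}{|Y-x|^2}\Big].\tag{24}
$$

*Step 3: Expansion of $\Phi$.* Fix a task and let $|d|\le1/\kappa$. Put $U=U_\theta$, $h=U_{\theta+d}-U_\theta$, $f=\mathcal F(\cdot,\theta)$, and $f'=\mathcal F(\cdot,\theta+d)$. Assumption 1 and (3) give

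$$
[h]\le\frac{\kappa|d|}{\sqrt N},\qquad [h-\partial_dU_\theta]\le\frac{\kappa|d|^2}{\sqrt N},
$$

$$
|f|\le4,\qquad |f'-f|\le4|d|,\qquad |f'-f-\partial_d\mathcal F|\le4|d|^2 .
$$

By (21), (22), and $|s_U(\cdot)|\le[\,\cdot\,]S_U$,

$$
\begin{aligned}
\mathbb E_{U+h}f'-\mathbb E_Uf&=\mathbb E_U\big[(f'-f)+f(W_h-1)+(f'-f)(W_h-1)\big]\\
&=\mathbb E_U\big[\partial_d\mathcal F+f\,s_U(\partial_dU_\theta)\big]+O(\kappa^2|d|^2),
\end{aligned}
$$

with an absolute implied constant. By (23), the linear term is $\langle\mathbb E_UQ,d\rangle$. Averaging over tasks shows that $\phi=\Phi-\mathcal F_0$ satisfies

$$
|\phi(\theta+d)-\phi(\theta)-\langle\mathbb EQ,d\rangle|\le C\kappa^2|d|^2.\tag{25}
$$

This proves differentiability and (14).

Let $|d|=|\theta'-\theta|\le1/(2\kappa)$. Apply (25) from $\theta$ to $\theta'$, from $\theta$ to $\theta'+d$, and from $\theta'$ to $\theta'+d$. Together these give

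$$
|\langle\nabla\phi(\theta')-\nabla\phi(\theta),d\rangle|\le C\kappa^2|d|^2 .
$$

Hence $\nabla\phi$ is $C\kappa^2$-Lipschitz at short distances, and at all distances by subdivision. By Assumption 2, $\nabla\mathcal F_0$ is $1$-Lipschitz.

*Step 4: The rival formula.* Insert (24), with $g=\partial_dU_\theta$, into (14). This gives (12) with $K/\sigma$ in place of $H^{-1}$. Since $H=\sigma(A_U+rI)$, we have $\mathbb E[H^{-1}\mid b,\xi]=K/\sigma$. The positive definite matrix $H^{-1}$ is integrable by (11), so (12) itself follows.

Finally, by (3) and (11), the integrand with $K/\sigma$ has norm at most

$$
4+\frac\ell\sigma(\operatorname{tr}K+4w)\le4+\frac{4\ell\bar r}\sigma .
$$

Since $\mathbb E\bar r^2\le\mathbb E|Z|^2=N$, its second moment is at most $64\kappa^2$. ∎

### D. Proof of Proposition 1

Choose smooth nonzero functions $f,g\ge0$ with disjoint supports that avoid $x_0$, scaled so that $[f]\le1$ and $[g]\le\ell$. Take $\mathcal L=\theta g$ and $\mathcal F=f$. By Proposition 2, $\Phi(0)>0$. As $\theta\to-\infty$, the minimizer eventually lies in the support of $g$, so $\Phi(\theta)\to0$. Hence $\Phi'(\theta_*)\ne0$ for some $\theta_*$.

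For $i,j\in\{0,1\}$, consider the problem with inner loss $(\theta_*+i(\theta-\theta_*))g$ and outer loss $jf$. These four problems share the same minimizer at $\theta_*$. Let $T_{ij}$ be the outputs of a local rule there. Near any point, either $f$ or $g$ vanishes identically, so

$$
T_{11}+T_{00}=T_{10}+T_{01}.
$$

The three problems other than $(1,1)$ have constant outer objectives. Unbiasedness on them forces $\mathbb ET_{11}=0\ne\Phi'(\theta_*)$. ∎

### E. Proof of Theorem 2

The two mean identities follow from (14) and a change of measure. Assumption 2 handles the terms involving $G_0$. For the remaining terms we fix a task, since all bounds are uniform in it. Primes denote evaluation at $\theta'$, and $f=\mathcal F(\cdot,\theta)$. Put $h=U'-U$ and $W=W_h$, so that $[h]\le a/\sqrt N$.

*Step 1: Variance.* By (3), $|\nabla_\theta U|\le4\kappa/\sqrt N$. Thus $|Q|\le4+4\kappa S_U/\sqrt N$, and likewise for $Q'$. By (20), $\|Q\|_4$ and $\|Q'\|_4$ are at most $C\kappa$. This proves the first bound in (16).

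For the second, decompose

$$
\begin{aligned}
WQ'-Q={}&(W-1)Q'+(\nabla_\theta\mathcal F'-\nabla_\theta\mathcal F)+s_{U'}(f')(\nabla_\theta U'-\nabla_\theta U)\\
&+s_{U'}(f'-f)\nabla_\theta U+\big(s_{U'}(f)-s_U(f)\big)\nabla_\theta U .
\end{aligned}
$$

The first term has $L^2$ norm at most $C\kappa a$ by (21). The next three have $L^2$ norm at most $C\kappa|\theta'-\theta|\le Ca$, by Assumption 1 and (20). By Lemma 3, the last has second moment at most $C\kappa^2a\log(e/a)$. This proves (16).

*Step 2: An inequality for the computed score.* Let $V\in\{U,U'\}$ and $[g]\le1$. We claim that, for every real $u$,

$$
-\delta S_V\le\log\frac{\hat p_V}{p_V}\le0,\qquad \psi_V(ug)\le u\,\hat s_V(g)+\delta S_{V+ug}.\tag{26}
$$

By (7), bisection returns $\hat\rho\ge\rho_V$. If a point was recorded, then $q_V(\hat y)\ge\hat\rho-\delta$, and we put $c=Dg(x,\hat y)$. Otherwise $\hat\rho\le\delta-1/\delta$, and we put $c=0$. Define the convex function

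$$
\tilde\rho(u)=\max\{\hat\rho-uc,\ -\lambda_{\min}(A_{V+ug})\}.
$$

In both cases, $\tilde\rho(0)=\hat\rho$ and $\tilde\rho(u)\le\max\{\rho_{V+ug},-1/\delta\}+\delta$.

Let $\tilde p(u)$ be (9) for the loss $V+ug$, with $\tilde\rho(u)$ as the threshold. By Lemma 1, $\log\tilde p$ is concave. Its derivative at zero is $\hat s_V(g)$: either $\tilde\rho(u)=\hat\rho-uc$ near zero, or $\det(A_V+\hat\rho I)=0$ and the threshold contributes nothing. Lemma 1(ii), concavity, and $\hat\rho\ge\rho_V$ now give

$$
\log p_{V+ug}-\delta S_{V+ug}\le\log\tilde p(u)\le\log\hat p_V+u\,\hat s_V(g)\le\log p_V+u\,\hat s_V(g).
$$

This proves the second part of (26), and $u=0$ gives the first.

*Step 3: Numerical error.* Use (26) at $\pm u$ with $u=\eta/\sqrt N$, so that $\delta/u=\eta$. This gives

$$
|\hat s_V(g)-s_V(g)|\le\sum_\pm\Big(\frac{\omega_V(\pm ug)}u+\eta\,S_{V\pm ug}\Big).
$$

By (20) and (22), the right side has mean at most $C\sqrt N\eta$ under $p_V$. Using instead $u=1/\sqrt N$ and (19),

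$$
|\hat s_V(g)|\le S_V+\sum_\pm S_{V\pm g/\sqrt N},
$$

and the right side has $L^2(p_V)$ norm at most $C\sqrt N$. For the fixed task, both right sides depend on $b$ alone, so we may change measure in them.

Taking $V=U$ gives $\mathbb E|\hat Q-Q|\le C\kappa\eta$. With $\hat W=\hat p_{U'}/\hat p_U$,

$$
|\hat W\hat Q'-WQ'|\le W|\hat Q'-Q'|+W\,|\hat W/W-1|\,|\hat Q'| .
$$

The factor $W$ turns $p_U$ into $p_{U'}$, so the first term has mean at most $C\kappa\eta$. By (26), $|\hat W/W-1|\le e^{\delta(S_U+S_{U'})}-1$. By (20), this bound has $L^2(p_{U'})$ norm at most $C\eta^2$. Cauchy–Schwarz bounds the mean of the second term by $C\kappa\eta^2$, and (17) follows. ∎

### F. Proof of Theorem 3

The chosen $\delta$ corresponds to $\eta=2^{-\Lambda}/\Lambda$. Each use of the recursion for $v_\tau$ removes the lowest nonzero binary digit of $\tau$. Hence $v_\tau-\nabla\Phi(\theta_\tau)$ is a sum of at most $\Lambda+1$ batch errors.

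At level $j$, the two outer points are at most $2^j\alpha$ apart. Theorem 2 therefore applies, conditionally on the past, with $a=2^{j-\Lambda}$. The batch has size $aB$, so its error has expected norm at most

$$
C\kappa\sqrt{\frac{a\log(e/a)}{aB}}+C\kappa\eta\le\frac{C\kappa2^{-\Lambda}}\Lambda .
$$

The same bound holds for a batch of $\hat G$. Therefore,

$$
\mathbb E|v_\tau-\nabla\Phi(\theta_\tau)|\le C\kappa2^{-\Lambda}.
$$

For $v\ne0$ and any vector $\gamma$, we have $\langle\gamma,v/|v|\rangle\ge|\gamma|-2|v-\gamma|$. With Theorem 1, this yields

$$
\Phi(\theta_{\tau+1})\le\Phi(\theta_\tau)-\alpha|\nabla\Phi(\theta_\tau)|+2\alpha|v_\tau-\nabla\Phi(\theta_\tau)|+C\kappa^2\alpha^2,
$$

which also holds when $v_\tau=0$. Summing and taking expectations,

$$
\frac1\Upsilon\sum_{\tau<\Upsilon}\mathbb E|\nabla\Phi(\theta_\tau)|\le\frac{\Delta}{\alpha\Upsilon}+C\kappa2^{-\Lambda}\le\frac\epsilon2+\frac{C\epsilon}{C_0}.
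$$

This is at most $\epsilon$ once $C_0\ge2C$.

A block of $2^\Lambda$ iterations contains one batch of $\hat G$ and $2^{\Lambda-j-1}$ batches at each level $j<\Lambda$. It therefore uses $B(1+\Lambda/2)$ samples. There are $\lceil2\Delta\kappa/\epsilon\rceil$ blocks, which gives (18). The count of solver calls follows from $\log(N/\delta)=O(\Lambda+\log N)$. ∎
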